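# Sketching the Sketch: Reused Gumbel Noise Prevents Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gumbel-Max sketch holds $k$ samples of an $n$-dimensional probability vector, drawn with noise that all vectors share. The histogram of these samples is again a probability vector, so it can be sketched with the same noise, and so on forever. We ask how much of the original vector survives. With fresh noise in every round, a single element eventually takes all the mass. We prove that with shared noise the process freezes, and that $\Theta(\min\{n,k\})$ elements of the uniform vector survive with high probability. For fixed $n$ and large $k$, every element survives with high probability. The price is faster drift: for large $k/n$, the distance from the uniform vector after $t$ rounds is $\Theta(\min\{1,t\sqrt{n/k}\})$, against $O(\sqrt{tn/k})$ with fresh noise. Reusing the randomness does not by itself give this survival, since inverse-CDF sampling with reused randomness keeps only $O(\sqrt n)$ elements.

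## 1 Introduction

The Gumbel-Max Trick draws an index of a probability vector $v$ by minimizing $-\ln(a_i)/v_i$ over $i$, where the $a_i$ are independent uniform variables. Doing this with $k$ independent columns of noise gives a *Gumbel-Max sketch*, which the FastGM algorithm of Qi et al. [1] computes quickly. Sketches are comparable because the noise is drawn once and used for every vector. The usual guarantees assume that the vector does not depend on that noise. In several settings, however, samples are fed back as weights.

**Graph embedding.** NodeSketch [2], one of the two applications tested in [1], adds the histograms of neighbors' sketches to a node's adjacency row. It then sketches the result to obtain an embedding of higher order.

**Recursive training.** A categorical model refitted to $k$ of its own samples is replaced by their histogram. With fresh samples in every generation, it eventually collapses to one category [3, 4].

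**Choice with imitation.** Suppose that $k$ agents have fixed Gumbel tastes for $n$ options. Each repeatedly picks the option that maximizes taste plus the logarithm of current popularity. Their choices form the sketch of the previous round's histogram.

We isolate the loop common to these settings: *replace a vector by the histogram of its sketch, and repeat with the same noise.* An element that drops out never returns, and an element with lucky noise is lucky in every round. One might therefore expect an even faster collapse than with fresh noise. We show that collapse does not occur. Our main contributions are:

- We prove that the loop always reaches a fixed point. If $k\ge n$ and a constant fraction of the elements start with weight $\Omega(1/n)$, then with high probability a constant fraction have weight $\Omega(1/n)$ in every round.
- We determine, up to constant factors, the number of survivors of the uniform vector for all $n$ and $k$. For fixed $n$ and $k\to\infty$, we show that no element is lost.
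- For large $k/n$, we determine the distance from the start in every round, up to constant factors. It grows linearly and then stays at a constant level, however large $k$ is.
- We show that the choice of sampler matters, by proving an $O(\sqrt n)$ bound on the survivors of inverse-CDF sampling.

Section 2 reviews related work, and Section 3 states the problem and the results. Section 4 contains the proofs. Section 5 compares the loop with two baselines, and Section 6 concludes.

## 2 Related Work

### 2.1 Gumbel-Max Sketches

Moulton and Jiang [5] computed the probability that two vectors give the same Gumbel-Max variable. FastGM [1] and ProbMinHash [6] accelerate the computation of a sketch. LoNe Sampler [7] and EdgeSketch [8] are later sampling-based graph methods related to NodeSketch. Dempster [9] studied an equivalent sampling mechanism and showed that, for fixed noise, the possible sketches correspond one-to-one to the possible histograms. Recycled Gumbel noise has also been used to make language-model outputs consistent [10]. We know of no analysis of the long-run effect of feeding a sketch back into itself.

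### 2.2 Iterated Resampling

With fresh noise, the loop is the Wright–Fisher chain [11], the basic example of model collapse [3]. Suresh et al. [4] give its collapse rates in that setting. The standard remedies mix in real data [12] or accumulate earlier generations [13]. Our loop does neither.

For $n=2$, the loop with shared noise is Granovetter's threshold model [14] with uniform thresholds. It is then a monotone map of an interval, a structure that is lost for larger $n$. Brock and Durlauf [15] study equilibria of multinomial choice with social interactions in the large-population limit. In that limit our map is the identity, so all the motion studied here comes from the finite sample.

Our potential function is an instance of the one behind classification EM [16], and we do not claim its monotonicity as a new idea. Confining a dynamics by uniform bounds on a random energy also has precedent, for example in Newman's work on the Hopfield model [17]. The new step is to show that the early drift gains more energy than any collapsed vector has.

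## 3 Problem Formulation

Let $X_{i,j}=-\ln a_{i,j}$, for $i\le n$ and $j\le k$, be independent $\mathrm{EXP}(1)$ variables. For a probability vector $v$, register $j$ holds the index and the timestamp
$$s_j(v)=\arg\min_{i:\,v_i>0}\frac{X_{i,j}}{v_i},\qquad y_j(v)=\min_{i:\,v_i>0}\frac{X_{i,j}}{v_i}.$$
Ties are broken by any fixed rule. For fixed $v$, the index $s_j(v)$ has law $v$, and $y_j(v)\sim\mathrm{EXP}(1)$. Define
$$F(v)_i=\frac1k\,\#\{j:s_j(v)=i\},\qquad D(v)=F(v)-v .$$
We call $D(v)$ the *drift* at $v$. Let $\mathcal H$ be the finite set of *histograms*, that is, probability vectors whose entries are multiples of $1/k$.

Fix a starting vector $v^0$, independent of the noise, and put $v^{t+1}=F(v^t)$. The *freezing time* $T$ is the first $t$ with $v^{t+1}=v^t$. Element $i$ *survives* if $v^t_i>0$ for all $t$.

A vector is *$\beta$-spread* if at least $\beta n$ of its entries are at least $\beta/n$. The uniform vector is $1$-spread. We write $\|\cdot\|$ for the $\ell_1$ norm, and $c,C$ for positive absolute constants that may change from line to line.

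**Theorem 1.** *The time $T$ is always finite. Suppose that $k\ge n$ and that $v^0$ is $\beta$-spread, where $0<\beta\le1$. Put $\varepsilon=c\beta^{24}$. With probability at least $1-Ce^{-\varepsilon n}$, the following hold.*

*(a) The vector $v^t$ is $\varepsilon$-spread for every $t$.*

*(b) If $k\ge n/\varepsilon$, then for every $t$,*
$$\varepsilon\min\{1,t\sqrt{n/k}\}\ \le\ \|v^t-v^0\|\ \le\ C\min\{1,t\sqrt{n/k}\}.$$

*(c) We have $T\le Ck\sqrt{nk}$. If $k\ge n/\varepsilon$, then also $T\ge(\varepsilon/C)\sqrt{k/n}$.*

**Theorem 2.** *Let $v^0$ be uniform. For all $n$ and $k$, at least $c\min\{n,k\}$ elements survive, with probability at least $1-Ce^{-c\min\{n,k\}}$.*

At most $\min\{n,k\}$ elements appear in the first sketch, so Theorem 2 is tight up to the constant.

**Theorem 3.** *Fix $n$ and a vector $v^0$ with positive entries. Let $k\to\infty$, and let $\alpha=\alpha(k)>0$ tend to $0$, however slowly. With probability tending to $1$, we have $v^t_i\ge\alpha$ for all $i$ and all $t$.*

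## 4 Our Method

We first describe the idea and develop uniform estimates for the sketch. We then prove the three theorems and bound the number of rounds.

### 4.1 Basic Idea

Take $n=2$. Element 1 wins register $j$ when the uniform variable $U_j=X_{1,j}/(X_{1,j}+X_{2,j})$ is below $v_1$. Suppose that $k=10$ and the $U_j$ are
$$0.04,\ 0.13,\ 0.18,\ 0.29,\ 0.47,\ 0.55,\ 0.58,\ 0.66,\ 0.83,\ 0.91 .$$
Starting from $v_1=0.6$, the weight moves to $0.7$, then to $0.8$, and stays there. The sampling error pushes in one direction for a while and then traps the weight.

In higher dimensions we replace the order of the interval by an *energy*,
$$\Psi(v)=\sum_{j=1}^k\bigl(-\ln y_j(v)-\gamma\bigr),$$
where $\gamma$ is Euler's constant. For each fixed $v$, this is a sum of $k$ independent centered Gumbel variables. The energy never decreases along the loop.

The drift has size about $\sqrt{n/k}$ and changes little near $v^0$. The loop therefore travels a constant distance almost in a straight line, and gains energy of order $\sqrt{nk}$. A vector concentrated on few elements has too few degrees of freedom to reach that energy, so the loop never visits one.

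Since $v^t$ depends on the noise, these estimates must hold for all histograms at once. A plain union bound would lose a power of $\ln(k/n)$, so we use chaining.

### 4.2 Building Blocks

#### 4.2.1 The energy increases

**Lemma 1.** *For every $v$, $\ \Psi(F(v))\ge\Psi(v)+k\,\mathrm{KL}(F(v)\,\|\,v)\ge\Psi(v)+\frac k2\|D(v)\|^2$.*

*Proof.* If $i=s_j(v)$, then $F(v)_i>0$ and
$$y_j(F(v))\le \frac{X_{i,j}}{F(v)_i}=y_j(v)\,\frac{v_i}{F(v)_i}.$$
Taking logarithms and summing over $j$ gives the first inequality. The second is Pinsker's inequality. ∎

For $t\ge1$, the vector $v^t$ lies in the finite set $\mathcal H$. The energy increases strictly until a fixed point is reached. Hence $T<\infty$.

#### 4.2.2 Nearby vectors have similar sketches

**Lemma 2.** *Let $u,v$ be fixed probability vectors and let $\delta=\|u-v\|$. Then*
$$P\bigl(s_j(u)\ne s_j(v)\bigr)\le\delta,\qquad P\bigl(|\ln y_j(u)-\ln y_j(v)|>z\bigr)\le\frac{\delta}{e^z-1}\quad(z>0).$$

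*Proof.* The first bound follows from [5]. If $u_i,v_i>0$, then both indices equal $i$ with probability
$$\frac1{\sum_l\max(u_l/u_i,\,v_l/v_i)}\ \ge\ \frac{\min(u_i,v_i)}{\sum_l\max(u_l,v_l)} .$$
The sum over $i$ is at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$.

For the second bound, put $\theta=e^{-z}$. Suppose that $y_j(v)<\theta y_j(u)$, and let $i=s_j(v)$. Then $X_{i,j}/(\theta v_i)<X_{l,j}/u_l$ for all $l$, where division by zero gives $\infty$. The case $l=i$ forces $u_i<\theta v_i$. For such an $i$, the inequalities with $l\neq i$ hold with probability
$$\frac{\theta v_i}{\theta v_i+1-u_i}\le\theta v_i .$$
Moreover,
$$(1-\theta)\sum_{i:\,u_i<\theta v_i}v_i\le\sum_i(v_i-u_i)^+=\delta/2 .$$
So $P(y_j(v)<\theta y_j(u))\le\delta/(2(e^z-1))$. Exchanging $u$ and $v$ completes the proof. ∎

We use Bernstein's inequality in the following form [18, Theorem 2.10]. If $Y_1,\dots,Y_k$ are independent and $\sum_jE|Y_j|^m\le\nu\, m!/2$ for all integers $m\ge2$, then
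$$P\Bigl(\bigl|\textstyle\sum_j(Y_j-EY_j)\bigr|>\sqrt{2\nu x}+x\Bigr)\le2e^{-x}\qquad(x>0).$$

Lemma 2 gives
$$E|\ln y_j(u)-\ln y_j(v)|^m\le\delta\int_0^\infty\frac{mz^{m-1}}{e^z-1}\,dz=\delta\,\zeta(m)\,m!\le2\delta\, m! .$$
For a sign vector $\sigma\in\{\pm1\}^n$, it also gives $E|\sigma_{s_j(u)}-\sigma_{s_j(v)}|^m\le2^m\delta\le2\delta\,m!$. Hence each of the processes $Z(v)=\Psi(v)$ and $Z(v)=k\langle\sigma,D(v)\rangle$ satisfies
$$P\Bigl(|Z(u)-Z(v)|>3\bigl(\sqrt{kx\|u-v\|}+x\bigr)\Bigr)\le2e^{-x}.\tag{1}$$
Gumbel variables have exponentially decaying tails. So Bernstein's inequality, after rescaling, also gives for each fixed $v$
$$P\bigl(|\Psi(v)|>C(\sqrt{kx}+x)\bigr)\le2e^{-x}.\tag{2}$$

#### 4.2.3 Uniform estimates

**Lemma 3.** *Let $J$ be a set of $r\le k$ elements. Let $V$ consist of the histograms supported in $J$ and at most one further fixed probability vector supported in $J$. Let $Z$ satisfy (1), let $r/k\le\delta\le2$, and let $x\ge r$. With probability at least $1-e^{-x}$,*
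$$|Z(u)-Z(v)|\le C\,\delta^{1/3}\,x\sqrt{k/r}\qquad\text{for all }u,v\in V\text{ with }\|u-v\|\le\delta .$$

*Proof.* Put $\delta_m=2^{-m}\delta$ and $\ell_m=\ln(e^2/\delta_m)\ge1$. Let $M$ be the least $m\ge0$ with $\delta_m\le r/k$. Then $\delta_M>r/(2k)$, so $M+1$ and $\ell_M$ are both at most $C\ln(ek/r)$.

For $m\le M$, let $N_m$ be a maximal $\delta_m$-separated subset of $V$. Comparing volumes of $\ell_1$ balls gives $|N_m|\le(1+2/\delta_m)^r$. Put $N_{M+1}=V$, and note that
$$|V|\le\binom{k+r}{r}\le(2ek/r)^r\le(2e/\delta_M)^r .$$
Thus $|N_m\cup N_{m+1}|\le e^{Cr\ell_m}$ for every $m\le M$.

For each $m\le M$, apply (1) with $C_1x\ell_m$ in place of $x$ to all pairs in $N_m\cup N_{m+1}$. Since $x\ge r$ and $\ell_m=\ell_0+m\ln2$, a large absolute constant $C_1$ makes the total failure probability at most $e^{-x}$.

Let $p_m(u)$ be a point of $N_m$ nearest to $u$. Join $u$ to $v$ by the chain
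$$u=p_{M+1}(u),\ p_M(u),\ \dots,\ p_0(u),\ p_0(v),\ \dots,\ p_{M+1}(v)=v .$$
A link between levels $m$ and $m+1$ has length at most $3\delta_m$. The middle link has length at most $3\delta_0$. Therefore
$$|Z(u)-Z(v)|\le C\sum_{m=0}^M\bigl(\sqrt{kx\delta_m\ell_m}+x\ell_m\bigr)\le C\bigl(\sqrt{kx\delta\ell_0}+x\ln^2(ek/r)\bigr).$$
Finally, $\sqrt{\delta\ell_0}\le C\delta^{1/3}$ and $\sqrt{kx}\le x\sqrt{k/r}$, while $\ln^2(ek/r)\le C(k/r)^{1/6}\le C\delta^{1/3}\sqrt{k/r}$. ∎

**Lemma 4.** *There is an absolute constant $K\ge1$ with the following properties whenever $k\ge n$.*

*(i) Fix $\delta\in[n/k,2]$. With probability at least $1-2e^{-n}$, all $u,v\in\mathcal H\cup\{v^0\}$ with $\|u-v\|\le\delta$ satisfy*
$$|\Psi(u)-\Psi(v)|\le K\delta^{1/3}\sqrt{nk},\tag{3}$$
$$\|D(u)-D(v)\|\le K\delta^{1/3}\sqrt{n/k}.\tag{4}$$

*(ii) Fix $\varepsilon\in[1/n,1]$. With probability at least $1-Ce^{-\varepsilon n}$,*
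$$|\Psi(u)|\le K\varepsilon^{1/3}\sqrt{nk}\tag{5}$$
*holds for $u=v^0$ and for every histogram $u$ with at most $\varepsilon n$ positive entries.*

*Proof.* For (i), use Lemma 3 with $r=n$ and $x=2n$. Apply it to $\Psi$ and to the $2^n$ processes $k\langle\sigma,D(\cdot)\rangle$, recalling that $\|w\|=\max_\sigma\langle\sigma,w\rangle$.

For (ii), put $r=\lfloor\varepsilon n\rfloor$ and $x=2r\ln(en/r)$. There are at most $e^{x/2}$ sets $J$ of size $r$. For each of them, apply Lemma 3 with $\delta=2$, and apply (2) to one histogram supported in $J$. Outside an event of probability $3e^{-x/2}\le3e^{-r}$, every histogram with at most $r$ positive entries satisfies
$$|\Psi(u)|\le Cx\sqrt{k/r}=2C\sqrt{r/n}\,\ln(en/r)\,\sqrt{nk}.$$
This implies (5), since $\sqrt y\ln(e/y)\le Cy^{1/3}$ for $0<y\le1$. For $u=v^0$, use (2) with $x=\varepsilon n$. ∎

#### 4.2.4 The initial drift

**Lemma 5.** *Let $k\ge n$, let $v^0$ be $\beta$-spread with $\beta n\ge2$, and put $b=\beta^2/16$. Then $\|D(v^0)\|\ge b\sqrt{n/k}$ with probability at least $1-e^{-b^2n/2}$.*

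*Proof.* At most one entry exceeds $1/2$, so at least $\beta n/2$ entries lie in $[\beta/n,1/2]$. For such an entry, $Y=kD(v^0)_i$ is a centered binomial variable with variance $w\ge\beta k/(2n)$. Its fourth moment is at most $w+3w^2$. By Hölder's inequality,
$$E|Y|\ge\frac{w^{3/2}}{(EY^4)^{1/2}}\ge\frac{w}{\sqrt{1+3w}}\ge\frac\beta4\sqrt{k/n}.$$
Hence $E\|D(v^0)\|\ge2b\sqrt{n/k}$. Changing one column of noise changes $\|D(v^0)\|$ by at most $2/k$. The bounded differences inequality [18, Theorem 6.2] gives the claim. ∎

### 4.3 Survival and Drift

We now prove Theorem 1(a) and (b). Two questions remain.

**Question 1.** How much energy does the loop gain as it leaves $v^0$?

**Question 2.** Which vectors does that gain rule out?

With $K$ from Lemma 4, set
$$b=\frac{\beta^2}{16},\qquad\delta=\Bigl(\frac b{2K}\Bigr)^3,\qquad\eta=\frac{b\delta}4,\qquad\varepsilon=\Bigl(\frac\eta{8K}\Bigr)^3 .$$
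Then $\varepsilon=c\beta^{24}$, and $\varepsilon\le\min\{\delta,b^2/2\}$. We may assume $\varepsilon n\ge2$, since otherwise the probability bound is trivial.

We work on the event where Lemma 5 and Lemma 4(ii) hold, and where Lemma 4(i) holds at each of the scales $\delta$, $2\varepsilon$ and $2$ that is at least $n/k$. This event has probability at least $1-Ce^{-\varepsilon n}$. Put $\mu=\|D(v^0)\|\ge b\sqrt{n/k}$.

**Step 1: the loop gains energy.** We find a time $\tau\ge1$ such that
$$\Psi(v^t)\ge\Psi(v^0)+\eta\sqrt{nk}\qquad\text{for all }t\ge\tau.\tag{6}$$

If $n/k>\delta$, take $\tau=1$. By Lemma 1, the first round gains at least
$$\frac{b^2n}2\ge\frac{b^2\sqrt\delta}2\sqrt{nk}\ge\eta\sqrt{nk}.$$

Now suppose that $n/k\le\delta$. By (4), every $v^t$ within distance $\delta$ of $v^0$ satisfies
$$\|D(v^t)-D(v^0)\|\le\tfrac b2\sqrt{n/k}\le\mu/2.\tag{7}$$
In particular, it is not a fixed point. Since $T<\infty$, there is a first time $\tau$ with $\|v^\tau-v^0\|>\delta$. For $t<\tau$ we have $\|D(v^t)\|\ge\mu/2$, so Lemma 1 gives
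$$\Psi(v^\tau)-\Psi(v^0)\ge\frac k2\cdot\frac\mu2\sum_{t<\tau}\|D(v^t)\|\ge\frac{k\mu\delta}4\ge\eta\sqrt{nk}.$$
In both cases (6) follows, because the energy never decreases.

**Step 2: the vector stays spread.** For $t<\tau$ we have $\|v^t-v^0\|\le\delta$. So at most $2\delta n/\beta\le\beta n/2$ entries have fallen from at least $\beta/n$ to below $\beta/(2n)$. Thus $v^t$ is $(\beta/2)$-spread, and hence $\varepsilon$-spread.

For $t\ge\tau$, inequality (6) and the bound (5) for $v^0$ give
$$\Psi(v^t)\ge\tfrac78\eta\sqrt{nk}.$$
Suppose that $v^t$ is not $\varepsilon$-spread. Call an entry *light* if it is below $\varepsilon/n$. The light entries have total mass less than $\varepsilon$. Moving this mass to a largest entry produces a histogram $u$ with fewer than $\varepsilon n$ positive entries and $\|u-v^t\|\le2\varepsilon$.

If $n/k>2\varepsilon$, then $1/k>\varepsilon/n$, so all light entries are zero and $u=v^t$. Otherwise (3) applies at scale $2\varepsilon$. In either case, (5) yields
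$$\Psi(v^t)\le K\varepsilon^{1/3}\sqrt{nk}+K(2\varepsilon)^{1/3}\sqrt{nk}\le\tfrac38\eta\sqrt{nk}.$$
This is a contradiction, which proves (a).

**Step 3: the distance from the start.** The drift vanishes at a unit vector. So (4) at scale $2$ gives $\|D(v^t)\|\le2K\sqrt{n/k}$ for all $t$, and the upper bound in (b) follows.

For the lower bound, let $k\ge n/\varepsilon$, so that the second case of Step 1 applies. For $t\le\tau$, summing (7) gives $\|v^t-v^0-tD(v^0)\|\le t\mu/2$. Hence
$$\|v^t-v^0\|\ge t\mu/2\ge\varepsilon t\sqrt{n/k}.$$
For $t\ge\tau$, suppose that $\|v^t-v^0\|\le2\varepsilon$. Then (3) bounds the energy gain by $\frac14\eta\sqrt{nk}$, contradicting (6). This proves (b). ∎

### 4.4 Long Vectors and Short Vectors

#### 4.4.1 More elements than registers

*Proof of Theorem 2.* For $k\ge n$, apply Theorem 1(a) with $\beta=1$ to the fixed point $v^T$. An entry that becomes zero stays zero, so every element that is positive in $v^T$ survives.

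Let $n>k$, and put $L=\ln(en/k)$. Let $S\le k$ be the number of positive entries of $v^1$. We have
$$ES=n\bigl(1-(1-1/n)^k\bigr)\le3n/4 .$$
By bounded differences, $S\le4n/5$ with probability at least $1-e^{-k/200}$. The entropy of $v^1$ is at most $\ln S$. So on this event, Lemma 1 gives for all $t\ge1$
$$\Psi(v^t)-\Psi(v^0)\ge k\ln(n/S)\ge k\max\{L-1,\ln(5/4)\}\ge kL/6.\tag{8}$$

Let $\kappa$ be a small constant and let $r=\lfloor\kappa k\rfloor$. We may assume $r\ge1$, since otherwise the claim is trivial. The number of histograms with at most $r$ positive entries is at most
$$(en/r)^r(2ek/r)^r\le\exp\bigl(C_2\sqrt\kappa\,kL\bigr),$$
where $C_2$ is absolute. Apply (2) with $x=(C_2+1)\sqrt\kappa\,kL$ to these histograms and to $v^0$. With probability at least $1-4e^{-\sqrt\kappa k}$, all of them satisfy $|\Psi|\le C\kappa^{1/4}kL$. For $\kappa$ small enough, (8) shows that $v^T$ is not among them. ∎

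#### 4.4.2 A fixed number of elements

The probability bounds above say little when $n$ is small. Here we use a different mechanism: each element is protected by a barrier that works whatever the other weights do.

*Proof of Theorem 3.* Assume $n\ge2$. By symmetry and a union bound, it suffices to treat element 1. We may increase $\alpha$ so that $\alpha\ge1/k$.

View each column of noise as a point $x\in(0,\infty)^n$, and define
$$A_v=\{x:\ x_1v_l<x_lv_1\text{ for all }l\ne1\},\qquad\rho(x)=\frac{x_1}{x_1+\dots+x_n}.$$
Element 1 wins every column in $A_v$, and $P(A_v)=v_1$. Summing the defining inequalities shows that $A_v\subseteq\{\rho\le v_1\}$. Since $\rho\sim\mathrm{Beta}(1,n-1)$, we have $h\le P(\rho\le h)\le nh$ for $h\in[0,1]$. Write $\#A$ for the number of columns in a set $A$.

Call $h\in(0,1)$ a *barrier* if $\#A_v\ge kh$ for every $v$ with $v_1=h$. Raising $v_1$ and scaling the other entries down proportionally only enlarges $A_v$. So if $h$ is a barrier, then $v_1\ge h$ implies $F(v)_1\ge h$. It is therefore enough to find a barrier in $[\alpha,v^0_1]$.

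The sets $A_v$ are intersections of $n-1$ half-spaces, so they have finite VC dimension. The VC bound [19, Theorem 8.3.23] gives a constant $B=B(n)$ such that, for $m$ independent points from any law $Q$,
$$E\sup_v\bigl|\#A_v-mQ(A_v)\bigr|\le B\sqrt m.\tag{9}$$

Fix an integer $L\ge1$, and put $h_l=\alpha^{l/(L+1)}$ for $l\le L+1$. For $l\le L$, we have $h_l\to0$, $h_{l+1}/h_l\to0$ and $kh_l\to\infty$. Define
$$S_l=\{h_{l+1}<\rho\le h_l\},\qquad I_l=\{\rho\le h_{l+1}\},\qquad\pi_l=P(S_l),\qquad m_l=\#S_l .$$
For large $k$ we have $h_l/2\le\pi_l\le nh_l$. Also, every $v$ with $v_1=h_l$ satisfies
$$P(A_v\mid S_l)\ge\frac{h_l-nh_{l+1}}{nh_l}\ge\frac1{2n}.$$

Let $\mathcal E_l$ be the event that both
$$k\pi_l+8nB\sqrt{k\pi_l}\le m_l\le2k\pi_l\quad\text{and}\quad\sup_v\bigl|\#(A_v\cap S_l)-m_lP(A_v\mid S_l)\bigr|\le2B\sqrt{m_l}.$$
On $\mathcal E_l$, every $v$ with $v_1=h_l$ satisfies
$$\#(A_v\cap S_l)\ge kP(A_v\cap S_l)+(4-2\sqrt2)B\sqrt{k\pi_l}.$$
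For the inner region, condition on $\#I_l$ and apply (9) to get
$$E\sup_v\bigl|\#(A_v\cap I_l)-kP(A_v\cap I_l)\bigr|\le(B+1)\sqrt{knh_{l+1}}=o\bigl(\sqrt{k\pi_l}\bigr).$$
Since $A_v\subseteq S_l\cup I_l$ when $v_1=h_l$, the event $\mathcal E_l$ makes $h_l$ a barrier, except on an event of probability $o(1)$.

The sets $S_1,\dots,S_L$ are disjoint, with $\pi_l\to0$ and $k\pi_l\to\infty$. So the standardized counts $m_1,\dots,m_L$ converge to independent standard normal variables. Given these counts, the second conditions in the $\mathcal E_l$ are independent, and each has probability at least $1/2$ by (9) and Markov's inequality.

Let $p>0$ be the probability that a standard normal variable exceeds $8nB$. The probability that none of $h_1,\dots,h_L$ is a barrier has limit superior at most $(1-p/2)^L$. These levels lie in $[\alpha,v_1^0]$ for large $k$, and $L$ is arbitrary. ∎

### 4.5 Complexity

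We prove Theorem 1(c), on the event fixed in Section 4.3.

**Upper bound.** By (3) at scale $2$, the total energy gain is at most $2K\sqrt{nk}$. For $1\le t<T$, the vectors $v^t$ and $v^{t+1}$ are distinct histograms, so $\|D(v^t)\|\ge2/k$. By Lemma 1, each such round gains at least $2/k$. Hence $T\le1+Kk\sqrt{nk}$.

**Lower bound.** Let $k\ge n/\varepsilon$. Letting $t\to\infty$ in (b) gives $\|v^T-v^0\|\ge\varepsilon$. The upper bound in (b) at $t=T$ then gives $T\ge(\varepsilon/C)\sqrt{k/n}$. ∎

## 5 Evaluation

We compare the loop analytically with two other ways of resampling. Throughout, $v^0$ is uniform and $k\ge n$.

### 5.1 Baselines

**Fresh noise.** If the noise is redrawn in each round, then $v^t$ is a martingale. The expectation of $1-\sum_i(v_i^t)^2$ shrinks by the factor $1-1/k$ per round, so exactly one element survives almost surely [11]. Also $\mathrm{Var}(v^t_i)\le tv_i^0/k$, which gives $E\|v^t-v^0\|\le\sqrt{tn/k}$.

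**Inverse-CDF sampling with reused randomness.** Draw uniform variables $U_1,\dots,U_k$ once. In every round, sample $j$ is the first $i$ with $U_j\le v_1+\dots+v_i$.

**Proposition 4.** *Under this scheme, the expected number of survivors is at most $C\sqrt n$.*

*Proof.* Let $G$ be the empirical distribution function of the $U_j$. Each round applies $G$ to every cumulative sum of the weights. Element $i$ starts as the interval $I=[z,z+1/n]$, where $z=(i-1)/n$.

Suppose that $G(x)>x$ throughout $I$. The orbit of $z$ increases to a fixed point $x^*$ of $G$, which must lie to the right of $I$. By monotonicity, the orbit of $z+1/n$ is trapped between the orbit of $z$ and $x^*$. The two endpoints therefore merge, and element $i$ is lost. The same happens if $G(x)<x$ throughout $I$. So survival requires
$$|G(z)-z|\le W:=\sup_{x\in I}|G(x)-G(z)-(x-z)| .$$

Let $m$ be the number of points $U_j$ in $I$. The variable $W$ depends only on these points. Conditioning on $m$ and applying the VC bound to intervals gives
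$$E(kW)\le C\,E\sqrt m+E|m-k/n|\le C\sqrt{k/n}.$$

Let $2\le i\le n-1$. Given the points in $I$, the count $kG(z)$ is binomial with parameters $k-m$ and $p=(i-1)/(n-1)$. If $m\le k/2$, each of its values has probability at most $C/\sqrt{kp(1-p)}$. Hence element $i$ survives with probability at most
$$\frac{C\,E(2kW+1)}{\sqrt{kp(1-p)}}+P(m>k/2)\le\frac{C}{\sqrt{np(1-p)}}+\frac2n .$$
Summing over $i$, and adding $2$ for the two end elements, gives $C\sqrt n$. ∎

### 5.2 Comparison

| Resampling scheme | Survivors | Distance from $v^0$ after $t$ rounds |
|---|---|---|
| Fresh noise | $1$ | $O(\sqrt{tn/k})$ in expectation |
| Inverse CDF, reused randomness | $O(\sqrt n)$ in expectation | not analyzed |
| Gumbel-Max, reused noise | $\Theta(n)$ | $\Theta(\min\{1,t\sqrt{n/k}\})$ if $k\ge Cn$ |

The last row holds with probability at least $1-Ce^{-cn}$. Reusing Gumbel noise is worse in the short run: the vector moves a constant distance in about $\sqrt{k/n}$ rounds, whereas fresh noise needs $\Omega(k/n)$ rounds. In the long run, it is the only one of the three schemes that keeps a constant fraction of the elements.

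## 6 Conclusions and Future Work

Feeding a Gumbel-Max sketch back into itself leads to a fixed point rather than to collapse. From a uniform start, $\Theta(\min\{n,k\})$ elements survive. For large $n$, the fixed point lies at a constant distance from the start, and increasing $k$ does not remove this distance.

Our constants, including the exponent $24$, are not optimized, and three questions remain open. First, we do not know whether the surviving fraction tends to $1$ whenever $k/n\to\infty$; Theorem 3 proves this for fixed $n$. Second, our bounds on the freezing time are polynomial but far apart. Third, we have analyzed only the bare feedback loop. The full NodeSketch recursion also mixes in adjacency rows and neighboring nodes, and Lemma 1 does not apply to it as it stands.

## References

[1] Y. Qi, P. Wang, Y. Zhang, J. Zhao, G. Tian, and X. Guan. Fast generating a large number of Gumbel-Max variables. *WWW*, 2020. arXiv:2002.00413.

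[2] D. Yang, P. Rosso, B. Li, and P. Cudré-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. *KDD*, 2019.

[3] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[4] A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. Preprint, 2024.

[5] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

[6] O. Ertl. ProbMinHash: A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675.

[7] K. Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. arXiv:2211.15114.

[8] J. Lemiesz, D. Yang, and P. Cudré-Mauroux. EdgeSketch: Efficient analysis of massive graph streams. arXiv:2602.18957.

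[9] A. P. Dempster. A class of random convex polytopes. *Annals of Mathematical Statistics* 43, 1972.

[10] Waste not, want not; recycled Gumbel noise improves consistency in natural language generation. arXiv:2503.00831.

[11] W. J. Ewens. *Mathematical Population Genetics I*. Springer, 2nd edition, 2004.

[12] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

[13] M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.

[14] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology* 83, 1978.

[15] W. A. Brock and S. N. Durlauf. A multinomial-choice model of neighborhood effects. *American Economic Review* 92, 2002.

[16] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis* 14, 1992.

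[17] C. M. Newman. Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks* 1, 1988.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
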